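\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\oR}{{\mathbb R}}
\newcommand{\oZ}{{\mathbb Z}}
\newcommand{\oQ}{{\mathbb Q}}
\newcommand{\oC}{{\mathbb C}}
\newcommand{\EE}{{\mathcal E}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\jb}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Complexity of the rank constrained Grothendieck problem on the square grid:\\ two-dimensional vector spin glasses are NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

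\begin{document}
\maketitle

\begin{abstract}
We study the problem of maximizing $\sum J_{uv}\, s_u\cdot s_v$ over unit vectors $s_u\in\oR^k$, where the sum runs over the edges of a square grid with $N$ nodes and every $J_{uv}$ is $+1$ or $-1$. This is the ground state problem of the two-dimensional $\pm J$ spin glass without external field. For Ising spins ($k=1$) it can be solved in polynomial time. We prove that for every fixed $k\ge 2$, and so for XY and Heisenberg spins, it is $\NP$-hard in the worst case, even with additive error $N^{1-\delta}$ for any fixed $\delta>0$. The proof shows that, to any inverse polynomial accuracy, rank $k$ on the $\pm1$ grid simulates rank $k-1$ on an arbitrary weighted graph. It follows that, for fixed $k\ge2$, weak optimization and (under Turing reductions) weak membership for the convex hull of the rank constrained elliptope are $\NP$-hard on grids, and that rank $k$ Max-Cut is $\NP$-hard on unweighted planar graphs.
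\end{abstract}

\section{Introduction}

Many problems in combinatorial optimization and statistical physics ask for unit vectors at the nodes of a graph that maximize a weighted sum of inner products along the edges. The difficulty of such a problem depends on the dimension of the vectors and on the structure of the graph. In this paper we determine how these two interact when the graph is planar.

\begin{definition}
Given a graph $G$ with edge set $E$, weights $w\in\oR^E$ and an integer $k\ge1$, set
$$\opt_k(G,w)=\max\Big\{\sum_{uv\in E} w_{uv}\, s_u\cdot s_v \ :\ s_u\in\oR^k,\ |s_u|=1 \text{ for every node } u\Big\}.$$
An assignment $s$ of unit vectors to the nodes is called a {\em configuration}. The vectors $(s_u\cdot s_v)_{uv\in E}$ obtained from configurations in $\oR^k$ form the {\em rank constrained elliptope} $\EE_k(G)$.
\end{definition}

Computing $\opt_k(G,w)$ is linear optimization over $\conv\EE_k(G)$, also called the rank $k$ Grothendieck problem \cite{BOV}. In physics $-\opt_k(G,w)$ is the ground state energy of a spin glass, with Ising spins for $k=1$, XY spins for $k=2$ and Heisenberg spins for $k=3$.

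E.-Nagy, Laurent and Varvitsiotis \cite{ELV} proved that exact membership in $\conv\EE_k(G)$ is $\NP$-hard for each fixed $k\ge2$. Their graphs are planar for $k=3$, and each further dimension is obtained by adding an apex node. Referring to a question of Lov\'asz \cite{Lo}, they asked whether weak optimization and weak membership are hard too. For general graphs this is now known. Hardness of optimization was shown for $k=3$ by Kallaugher et al.\ \cite{KPTWY} and for every fixed $k$ by Piddock \cite{Pi}; see also Heilman \cite{He} for approximation thresholds.

For planar graphs the case $k=1$ points the other way. There the problem is solved in polynomial time by matching \cite{Ha,Ba}, and the cut polytope $\conv\EE_1(G)$ has an explicit linear description \cite{BM}. These facts underlie the exact numerical study of the two-dimensional Ising spin glass. For vector spins one relies on heuristics. The XY ground state problem is regarded as $\NP$-hard in that literature (see, e.g., \cite{WG}), but we know of no proof for planar graphs, for any $k\ge2$, even with arbitrary weights. We consider the standard $\pm J$ model, in which neither the graph nor the size of the weights can be chosen:

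\medskip\noindent
{\em Given a square grid $G$ with $N$ nodes and $J\in\{\pm1\}^E$, approximate $\opt_k(G,J)$.}

\medskip
Our main result is that, for any fixed $k\ge2$ and $\delta>0$, this problem is $\NP$-hard with additive error $N^{1-\delta}$ (cf.\ Theorem \ref{theomain}). The exponent is best possible, since error $\varepsilon N$ is attainable in polynomial time for any fixed $\varepsilon>0$. We deduce hardness of the weak problems of \cite{ELV} on grids and of rank $k$ Max-Cut on unweighted planar graphs (cf.\ Corollaries \ref{corweak} and \ref{corcut}). We also obtain a dichotomy: if $\mathcal P\ne\NP$ and $k\ge2$ is fixed, then the weighted problem has a fully polynomial additive approximation scheme on a minor-closed class exactly when the class omits some planar graph (cf.\ Corollary \ref{cordich}).

All of this follows from a simulation theorem. From any weighted graph and any inverse polynomial accuracy we construct one $\pm1$ grid whose optimum in rank $k$ equals, after rescaling and to that accuracy, the optimum of the given graph in rank $k-1$, for all $k\ge2$ at once (cf.\ Theorem \ref{theosim}).

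Since no edge may have weight zero, we cannot isolate gadgets from each other. Instead we give almost all edges weight $+1$, so that most vectors of a good configuration are close to a common direction $s_0$. This direction uses up one dimension, as the apex node does in \cite{ELV}, while the graph stays planar. Three adjacent negative edges form a {\em defect}, near which the vectors tilt towards a freely chosen unit vector $\sigma\perp s_0$. Two defects at $z,z'\in\oC$ then interact through a multiple of $\re (z-z')^{-2}\,\sigma\cdot\sigma'$. This interaction has long range, and we use it to realize non-planar graphs.

The picture of locally tilted states with a dipolar interaction is due to Villain \cite{Vi}, and was developed by physical arguments and numerics in \cite{PS,VKHJ}. What we need, and prove, is a version of it for the global optimum, with an error that is polynomial in the number of defects and independent of $k$.

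\medskip
{\bf Contents of the paper.}
Section \ref{secprel} collects facts about weak optimization and the lattice Laplacian. In Section \ref{secone} we analyze a single defect in the infinite lattice, and in Section \ref{secmany} we compute the optimum of a grid with many distant defects. Section \ref{sechard} contains the simulation theorem and the hardness results. Some open questions are given in Section \ref{secfinal}.

\medskip
{\bf Some notation.}
$K_n$ is the complete graph on $[n]$. We realize the square lattice as $\Lambda=o+\oZ[\ii]\subseteq\oC$, where $o=(1+\ii)/2$, and write $u\sim v$ if $|u-v|=1$. Its upper half is $\Lambda^+$. A function $f$ on $\Lambda$ is {\em even} if $f(\bar u)=f(u)$ and {\em odd} if $f(\bar u)=-f(u)$. The box $B_L=\{u\in\Lambda:|\re u|,|\im u|<L\}$ is a $2L\times 2L$ grid. We put $\jb{u}=1+|u|$, and $\re z^{-m}$ means $\re(z^{-m})$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants; in particular they do not depend on $k$.

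\section{Preliminaries}\label{secprel}

\subsection{Weak optimization and weak membership}\label{secweak}

We use the weak optimization and weak membership problems as defined in \cite{GLS}. For a convex body given together with an inscribed and a circumscribed ball, weak optimization can be done in polynomial time with an oracle for weak membership \cite[Section 4.3]{GLS}.

This applies to $\conv\EE_k(G)$. It lies in $[-1,1]^E$, and it contains each standard unit vector and its negative. To see the latter, average over all $\pm1$ configurations with a prescribed product on one edge.

If $k$ is at least the number of nodes, then $\opt_k(G,w)$ is the value of a semidefinite program over the correlation matrices. It can then be approximated to any given accuracy in polynomial time \cite{GLS}.

For $J\in\{\pm1\}^E$ it is convenient to minimize the {\em energy}
$$Q(s)=\sum_{uv\in E}|s_u-J_{uv}s_v|^2$$
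over configurations $s$ in $\oR^k$. Indeed,
\begin{equation}\label{eqQ}
\opt_k(G,J)=|E|-\tfrac12\min_s Q(s).
\end{equation}

\subsection{The lattice Laplacian}

Orient the edges of $\Lambda$ to the right and upwards, and let $\nabla_ef$ be the difference of $f$ along the edge $e$. For scalar or vector valued functions put
$$\LL f(u)=\sum_{v\sim u}(f(u)-f(v)),\qquad \DD_B(f,g)=\sum_{e\subseteq B}\nabla_ef\cdot\nabla_eg,\qquad \DD_B(f)=\DD_B(f,f).$$
We omit the subscript when $B=\Lambda$. If $B$ is a box or all of $\Lambda$, the Cauchy--Schwarz inequality along a shortest path gives
\begin{equation}\label{eqpath}
|f(u)-f(v)|^2\le 2|u-v|\,\DD_B(f)\qquad (u,v\in B).
\end{equation}
We need three classical facts. For (i) see \cite{FU,KS}. Item (ii) is the discrete Liouville theorem, and (iii) is a form of the recurrence of the square lattice (see \cite{So}).

\begin{proposition}\label{proplattice}
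\begin{description}
\item[(i)] There is a function $\Gamma:\oZ[\ii]\to\oR$, invariant under $z\mapsto\bar z$ and $z\mapsto \ii z$, such that $\LL\Gamma$ is the indicator of $0$ and, for some constants $c_1,c_2$,
$$\Gamma(z)=-\frac1{2\pi}\log|z|+c_1+c_2\frac{\re (z^4)}{|z|^6}+O(|z|^{-4})\qquad(z\neq0).$$
In particular its first differences are $O(\jb z^{-1})$ and its second differences are $O(\jb z^{-2})$.
\item[(ii)] If $\LL f=0$ on $\Lambda$ and $f(u)/|u|\to0$ as $|u|\to\infty$, then $f$ is constant.
\item[(iii)] If $\DD(f)<\infty$, then there are finitely supported $f_n$ with $f_n\to f$ pointwise and $\DD(f-f_n)\to0$.
\end{description}
\end{proposition}

\section{A single defect}\label{secone}

The {\em defect} $D$ consists of the three vertical edges $\{u,\bar u\}$ with $u\in\{o-1,o,o+1\}$. In this section $J=-1$ on $D$ and $J=+1$ on all other edges of $\Lambda$.

\subsection{The tilted state}

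We look for a configuration of the form $(\cos\theta,\sin\theta)$.

\begin{lemma}\label{lemexist}
There is an odd function $\theta:\Lambda\to\oR$ with $0<\theta<\pi/2$ on $\Lambda^+$ and $\DD(\theta)<\infty$, such that
\begin{equation}\label{eqEL}
\sum_{v\sim u}J_{uv}\sin(\theta(u)-\theta(v))=0\qquad\text{for all }u\in\Lambda.
\end{equation}
\end{lemma}

\begin{proof}
Consider $F(\theta)=\sum_e(2-2J_e\cos\nabla_e\theta)\in[0,\infty]$ on the odd functions with $0\le\theta\le\pi/2$ on $\Lambda^+$. This set is compact in the product topology, and $F$ is lower semicontinuous as a sum of nonnegative continuous terms. So there is a minimizer $\theta$.

We have $F(0)=12$. Let $f$ be the odd function which is $1$ at the three upper ends of $D$ and $0$ elsewhere on $\Lambda^+$. It has difference $\pm1$ on ten edges outside $D$ and difference $0$ on the other edges outside $D$. Hence $F(tf)=12+(10-12)t^2+O(t^4)$, and $F(\theta)<12$. So $\theta$ is not identically $0$. Nor is it identically $\pi/2$ on $\Lambda^+$, as this gives $F=\infty$. Since $2-2\cos t\ge4t^2/\pi^2$ for $|t|\le\pi$, we also get $\DD(\theta)<\infty$.

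For $u\in\Lambda^+$, the derivative of $F$ with respect to $\theta(u)=-\theta(\bar u)$ is four times the left side of (\ref{eqEL}). Suppose that $\theta$ vanishes somewhere on $\Lambda^+$. Then it vanishes at some $u\in\Lambda^+$ having a neighbor in $\Lambda^+$ with $\theta>0$. The edge $\{u,\bar u\}$, if present, contributes $\sin 2\theta(u)=0$, so the derivative is negative. This contradicts minimality. The value $\pi/2$ is excluded in the same way, with a positive derivative. Thus no constraint is active, and (\ref{eqEL}) follows.
\end{proof}

We fix such a $\theta$ for the rest of the paper. The next proof uses a standard iteration from the analysis of crystal defects (cf.\ \cite{EOS}).

\begin{lemma}\label{lemdecay}
We have $\theta(u)=O(\jb u^{-1})$, and $\nabla_e\theta=O(\jb u^{-2})$ for the edges $e$ at $u$.
\end{lemma}

\begin{proof}
Put $\Phi_e=\nabla_e\theta-J_e\sin\nabla_e\theta$. Outside $D$ we have $|\Phi_e|\le|\nabla_e\theta|^3$, so $\sum_e|\Phi_e|<\infty$. We claim that
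\begin{equation}\label{eqrep}
\theta(u)=\sum_e\Phi_e\,\nabla_e\Gamma(u-\cdot).
\end{equation}
Both sides are bounded and odd, and by (\ref{eqEL}) they have the same Laplacian. So they agree by Proposition \ref{proplattice}(ii).

Let $m(r)$ be the supremum of $|\nabla_e\theta|$ over the edges at distance at least $r$ from the origin. Take the difference of (\ref{eqrep}) along such an edge, with $r$ large. The terms at distance less than $r/2$ from the origin contribute $O(r^{-2})$. The other terms contribute at most $C\,m(r/2)\sum|\nabla_e\theta|^2$, where the sum is over the edges at distance at least $r/2$ and therefore tends to $0$. Hence $m(r)\le Cr^{-2}+m(r/2)/8$ for all large $r$, which shows that $r^2m(r)$ is bounded.

It follows that $\Phi_e=O(\jb u^{-6})$ for the edges at $u$. Now (\ref{eqrep}) gives $\theta(u)=O(\jb u^{-1})$.
\end{proof}

Set $c=\cos\theta$ and $h=\sin\theta$. Then $c$ is even, $h$ is odd, and both are positive on $\Lambda^+$. Define a symmetric matrix $V$ indexed by $\Lambda$ by
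$$V_{uu}=\sum_{v\sim u}J_{uv}\cos(\theta(u)-\theta(v))-4\le 0,\qquad V_{uv}=2\ \text{ for } uv\in D,$$
all other entries being zero. The entry of $\LL+V$ on an edge $uv$ is $-J_{uv}$. So (\ref{eqEL}) says that $(\LL+V)(c+\ii h)=0$, that is,
\begin{equation}\label{eqkernel}
(\LL+V)c=(\LL+V)h=0.
\end{equation}
By Lemma \ref{lemdecay}, at the node $u$ and on the edges at $u$,
\begin{equation}\label{eqdecay}
\begin{gathered}
h=O(\jb u^{-1}),\quad \nabla h=O(\jb u^{-2}),\quad c-1=O(\jb u^{-2}),\quad \nabla c=O(\jb u^{-3}),\\
V_{uu}=O(\jb u^{-4}).
\end{gathered}
\end{equation}
We write $V_B(f,g)=\sum_{u,v\in B}V_{uv}\,f(u)\cdot g(v)$ and $V_B(f)=V_B(f,f)$.

\subsection{Stability and interaction}

The matrix $\LL+V$ plays the role of a dual certificate for the semidefinite relaxation. It is positive semidefinite, and $c$ and $h$ span its null directions. We need the following local form of this fact.

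\begin{lemma}\label{lemstable}
There are constants $0<\gamma<1$ and $T_0\ge 2$ such that, for $T\ge T_0$ and every $f:B_T\to\oR^k$ with $f(o)=f(\bar o)=0$,
$$V_{B_T}(f)\ge-(1-\gamma)\,\DD_{B_T}(f).$$
\end{lemma}

\begin{proof}
It suffices to treat $k=1$. For $f:\Lambda\to\oR$ with even part $f^+$ and odd part $f^-$, we first show that $\DD(f)<\infty$ implies
\begin{equation}\label{eqsos}
\DD(f)+V_\Lambda(f)\ \ge\ 2\sum_{e=uv\subseteq\Lambda^+}\Big[c(u)c(v)\Big(\nabla_e\frac{f^+}{c}\Big)^2+h(u)h(v)\Big(\nabla_e\frac{f^-}{h}\Big)^2\Big].
\end{equation}
The matrix $\LL+V$ commutes with the reflection $u\mapsto\bar u$. On even functions it acts as a symmetric matrix indexed by $\Lambda^+$, whose off-diagonal entries are $-1$ on edges and $0$ elsewhere. This matrix annihilates $c$, so its diagonal entry at $u$ is $\sum_{v\sim u,\,v\in\Lambda^+}c(v)/c(u)$. The same holds for odd functions, with $h$ in place of $c$. Expanding the squares shows that (\ref{eqsos}) is an equality for finitely supported $f$.

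For general $f$ use the approximation of Proposition \ref{proplattice}(iii). The left side of (\ref{eqsos}) converges, by (\ref{eqpath}) and $\sum_u\jb u^{-3}<\infty$. Fatou's lemma applies to the right side. This proves (\ref{eqsos}).

Suppose now that the lemma fails. Then there are $T_n\to\infty$ and functions $f_n$ on $B_{T_n}$, vanishing at $o$ and $\bar o$, with $\DD_{B_{T_n}}(f_n)=1$ and $V_{B_{T_n}}(f_n)\le-1+1/n$. By (\ref{eqpath}) we have $f_n(u)^2\le C\jb u$. So a subsequence converges pointwise to a function $f$ with $\DD(f)\le1$ and, by dominated convergence, $V_\Lambda(f)\le-1$. Then (\ref{eqsos}) forces $f=\alpha c+\beta h$ for some scalars $\alpha,\beta$. From $f(o)=f(\bar o)=0$ we get $f=0$, which contradicts $V_\Lambda(f)\le-1$.
\end{proof}

For $z\in\oZ[\ii]$ write $c^z=c(\cdot-z)$ and $h^z=h(\cdot-z)$.

\begin{lemma}\label{leminter}
There is a constant $\kappa>0$ such that, as $|z|\to\infty$,
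$$\DD(h,h^z)=\frac\kappa2\re z^{-2}+O(|z|^{-3}\log|z|),\qquad \DD(h,c^z)=O(|z|^{-3}),\qquad \DD(c,c^z)=O(|z|^{-3}).$$
\end{lemma}

\begin{proof}
Let $\rho=\LL h=-Vh$. Then $\rho(u)=(2-V_{uu})h(u)$ at the six ends of $D$, and $\rho(u)=-V_{uu}h(u)$ elsewhere. So $\rho$ is odd, nonnegative on $\Lambda^+$ and not zero, and $\rho(u)=O(\jb u^{-5})$. Therefore
\begin{equation}\label{eqmoments}
\sum_u\rho(u)=0,\qquad\sum_u\rho(u)\re u=0,\qquad \mu:=\sum_u\rho(u)\im u>0.
\end{equation}
By Proposition \ref{proplattice}(ii) and oddness, $h(u)=\sum_v\Gamma(u-v)\rho(v)$. Summation by parts, justified by (\ref{eqdecay}), gives
$$\DD(h,h^z)=\sum_u\rho(u)h(u-z)=\sum_{u,v}\rho(u)\rho(v)\,\Gamma(z+v-u).$$

Let $\Gamma_0$ be the smooth function formed by the first three terms in Proposition \ref{proplattice}(i). We replace $\Gamma(z+v-u)$ by the Taylor polynomial of degree two of $\Gamma_0$ at $z$. For $|u|,|v|\le|z|/4$ the error is $O((\jb u+\jb v)^3|z|^{-3})$, which sums to $O(|z|^{-3}\log|z|)$. The remaining pairs $(u,v)$ contribute $O(|z|^{-3}\log|z|)$ both before and after the replacement. By (\ref{eqmoments}), the only term of the Taylor polynomial that survives summation is the one containing $\im u\,\im v$. With $y=\im z$, it gives
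$$-\mu^2\,\partial_y^2\Gamma_0(z)=\frac{\mu^2}{2\pi}\re z^{-2}+O(|z|^{-4}).$$
This is the first claim, with $\kappa=\mu^2/\pi$.

Next, $\DD(h,c^z)=\sum_u\rho(u)(c^z(u)-c^z(o))$. The second factor is $O(\jb u|z|^{-3})$ for $|u|\le|z|/2$ and is bounded elsewhere. This gives the second claim. Finally, $|\DD(c,c^z)|\le C\sum_u\jb u^{-3}\jb{u-z}^{-3}=O(|z|^{-3})$.
\end{proof}

\section{Many defects}\label{secmany}

For a set $Z=\{z_1,\dots,z_M\}\subseteq\oZ[\ii]$ and an integer $d\ge1$, define
$$P_d(Z)=\max\Big\{\sum_{j<l}\re(z_j-z_l)^{-2}\,\sigma_j\cdot\sigma_l\ :\ \sigma_j\in\oR^d,\ |\sigma_j|=1\Big\}.$$
We show that, for $k\ge2$, the minimum energy of a grid with defects at $Z$ is governed by $P_{k-1}(Z)$.

Throughout this section $R$ is an integer such that
\begin{equation}\label{eqsep}
R\ge C_0M^{C_0},\qquad |z_j-z_l|\ge R\ \ (j\ne l),\qquad |z_j|\le R^{3/2},
\end{equation}
where $C_0$ is a sufficiently large absolute constant. The graph is the grid $B=B_L$ with $L=R^3$. We take $J=-1$ on the translates $z_j+D$ and $J=+1$ elsewhere. Let $c_j,h_j,V^j$ be the translates of $c,h,V$ by $z_j$, let $o_j=z_j+o$, and put $\lambda=-\sum_{u\in\Lambda}V_{uu}$. We write $O_M(X)$ for a quantity of norm at most $CM^CX$, with $C$ independent of $C_0$.

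\subsection{Splitting the energy}

Given a configuration $s$ on $B$ and vectors $\alpha_j,\beta_j\in\oR^k$ of norm $O(1)$, define
\begin{equation}\label{eqsplit}
\psi_j=(c_j-1)\alpha_j+h_j\beta_j,\qquad \chi_j=\sum_{l\ne j}\psi_l,\qquad g=s-\sum_j\psi_j,\qquad y_j=s-\alpha_j-\psi_j.
\end{equation}
Thus $g$ is what remains of $s$ when the fields of all defects are removed, and $y_j$ is the deviation of $s$ from the single defect state $c_j\alpha_j+h_j\beta_j$. Note that $y_j=g+\chi_j-\alpha_j$.

\begin{lemma}\label{lemsplit}
With this notation,
$$Q(s)=M\lambda-\kappa\sum_{j<l}\re(z_j-z_l)^{-2}\,\beta_j\cdot\beta_l+\DD_B(g)+\sum_jV^j_B(y_j)+O_M(R^{-5/2}).$$
\end{lemma}

\begin{proof}
On a negative edge we have $|s_u+s_v|^2=|s_u-s_v|^2+4s_u\cdot s_v$. Since all $|s_u|=1$, this gives
\begin{equation}\label{eqQV}
Q(s)=M\lambda+\DD_B(s)+\sum_jV^j_B(s)+O_M(L^{-2}).
\end{equation}
By (\ref{eqkernel}), $\LL\psi_j=-V^j(\alpha_j+\psi_j)$. There are $8L$ edges leaving $B$, and $\nabla\psi_j=O(L^{-2})$ on each of them. So, for any function $f$ on $B$ with values of norm $O(1)$, summation by parts gives
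$$V^j_B(f,\alpha_j+\psi_j)=-\DD_B(f,\psi_j)+O(L^{-1}).$$
Taking $f=2y_j+\alpha_j+\psi_j$, we obtain
$$V^j_B(s)=V^j_B(y_j)-2\DD_B(g,\psi_j)-2\DD_B(\chi_j,\psi_j)-\DD_B(\psi_j)+O(L^{-1}).$$
On the other hand,
$$\DD_B(s)=\DD_B(g)+\sum_j\big[2\DD_B(g,\psi_j)+\DD_B(\chi_j,\psi_j)+\DD_B(\psi_j)\big].$$
Inserting both formulas in (\ref{eqQV}) yields
$$Q(s)=M\lambda-2\sum_{j<l}\DD_B(\psi_j,\psi_l)+\DD_B(g)+\sum_jV^j_B(y_j)+O_M(L^{-1}).$$
Finally, $\DD_B(\psi_j,\psi_l)=\DD(\psi_j,\psi_l)+O(L^{-2})$, and Lemma \ref{leminter} applies.
\end{proof}

We record two estimates for the field of the other defects. By (\ref{eqdecay}),
\begin{equation}\label{eqchi1}
\nabla\chi_j=O_M(R^{-2}),\qquad\chi_j(u)-\chi_j(o_j)=O_M(\jb{u-z_j}R^{-2})\qquad\text{for }|u-z_j|\le R/2.
\end{equation}
For $|u-z_j|>R/2$ the last difference is $O_M(R^{-1}+\sum_{l\ne j}\jb{u-z_l}^{-1})$. Summing separately over the discs of radius $R/2$ around the defects and over the rest of the plane gives
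\begin{equation}\label{eqchi2}
\sum_{u\in\Lambda}\jb{u-z_j}^{-4}\,|\chi_j(u)-\chi_j(o_j)|^2=O_M(R^{-4}\log R)=O_M(R^{-3}).
\end{equation}

\subsection{The lower bound}

\begin{lemma}\label{lemlower}
For $k\ge2$, every configuration $s$ in $\oR^k$ satisfies
$$Q(s)\ge M\lambda-\kappa P_{k-1}(Z)-O_M(R^{-5/2}).$$
\end{lemma}

\begin{proof}
In (\ref{eqsplit}) choose
$$\alpha_j=\frac{s_{z_j+o}+s_{z_j+\bar o}}{2c(o)},\qquad\beta_j=\frac{s_{z_j+o}-s_{z_j+\bar o}}{2h(o)}.$$
These vectors have norm $O(1)$, we have $\alpha_j\cdot\beta_j=0$, and $y_j$ vanishes at $z_j+o$ and $z_j+\bar o$. Write $X=\DD_B(g)$. As $y_j(u)=g(u)-g(o_j)+\chi_j(u)-\chi_j(o_j)$, inequality (\ref{eqpath}) gives
\begin{equation}\label{eqy}
|y_j(u)|^2\le C\jb{u-z_j}X+2|\chi_j(u)-\chi_j(o_j)|^2.
\end{equation}

We first bound the terms $V^j_B(y_j)$. Let $T=\lceil\sqrt R\,\rceil$ and $U_j=z_j+B_T$. These boxes are disjoint and lie in $B$. By (\ref{eqchi1}) we have $\DD_{U_j}(\chi_j)=O_M(R^{-3})$. Combining Lemma \ref{lemstable} with $\DD_{U_j}(y_j)\le(1+\gamma)\DD_{U_j}(g)+(1+1/\gamma)\DD_{U_j}(\chi_j)$, we get
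$$V^j_{U_j}(y_j)\ge-(1-\gamma^2)\DD_{U_j}(g)-O_M(R^{-3}).$$
By (\ref{eqdecay}), (\ref{eqy}) and (\ref{eqchi2}), the nodes outside $U_j$ contribute at most $CX/T+O_M(R^{-3})$ in absolute value to $V^j_B(y_j)$. Since $CM/T\le\gamma^2/2$ by (\ref{eqsep}), it follows that
\begin{equation}\label{eqcoer}
\DD_B(g)+\sum_jV^j_B(y_j)\ge\frac{\gamma^2}2X-O_M(R^{-3}).
\end{equation}

Next we show that the $\beta_j$ are close to unit vectors in a common hyperplane. Put $\xi=R^{3/4}\sqrt X+R^{-1}$. As $\theta$ tends to $0$, we can fix a node $u_1\in\Lambda^+$ with $\theta(u_1)\ne\theta(o)$. For $u\in\{o,u_1\}$, the bounds (\ref{eqy}) and (\ref{eqchi1}) and the boundedness of $y_j$ give
$$c(u)^2|\alpha_j|^2+h(u)^2|\beta_j|^2=|s_{z_j+u}-y_j(z_j+u)|^2=1+O_M(\xi).$$
This is a fixed nonsingular linear system for $|\alpha_j|^2$ and $|\beta_j|^2$, whose solution without the error term is $(1,1)$. Hence $|\alpha_j|$ and $|\beta_j|$ are both $1+O_M(\xi)$.

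Moreover, $\alpha_j=g(o_j)+\chi_j(o_j)=g(o_j)+O_M(R^{-1})$. By (\ref{eqpath}) and (\ref{eqsep}) we get $\alpha_j-\alpha_1=O_M(\xi)$, and so $\beta_j\cdot\alpha_1=O_M(\xi)$. Consequently there are unit vectors $\sigma_j$ in a hyperplane of $\oR^k$ with $\beta_j-\sigma_j=O_M(\xi)$. Indeed, if the error terms above are at most $1/4$, project $\beta_j$ onto $\alpha_1^\perp$ and normalize. Otherwise any unit vectors in a hyperplane will do. Thus
$$\sum_{j<l}\re(z_j-z_l)^{-2}\,\beta_j\cdot\beta_l\le P_{k-1}(Z)+O_M\big(R^{-5/4}\sqrt X+R^{-3}\big).$$
Insert this and (\ref{eqcoer}) in Lemma \ref{lemsplit}. The result follows, because $\frac{\gamma^2}2X-O_M(R^{-5/4}\sqrt X)\ge-O_M(R^{-5/2})$.
\end{proof}

\subsection{The upper bound}

Each defect sits in a background which the other defects have tilted by about $1/R$. Ignoring this tilt could cost energy of order $R^{-2}$, which is the size of the interaction itself. So we tilt each defect together with its background.

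\begin{lemma}\label{lemupper}
For $k\ge2$ there are a configuration $s$ in $\oR^k$ and a unit vector $s_0$ such that
$$Q(s)=M\lambda-\kappa P_{k-1}(Z)+O_M(R^{-5/2}),$$
and $s_u-s_0=O_M(L^{-1})$ at every boundary node $u$ of $B$.
\end{lemma}

\begin{proof}
Fix a unit vector $s_0\in\oR^k$, and unit vectors $\sigma_j\perp s_0$ attaining $P_{k-1}(Z)$. Put
$$t_j=\sum_{l\ne j}h_l(o_j)\sigma_l=O_M(R^{-1}),\qquad\alpha_j=s_0+t_j,\qquad\beta_j=\sigma_j-(t_j\cdot\sigma_j)s_0.$$
Then $\alpha_j\cdot\beta_j=0$ and
\begin{equation}\label{eqframe}
|\alpha_j|^2=1+O_M(R^{-2}),\qquad\beta_j\cdot\beta_l=\sigma_j\cdot\sigma_l+O_M(R^{-2})\quad\text{for all }j,l.
\end{equation}
Define $\psi_j$ and $\chi_j$ by (\ref{eqsplit}), and note that $\chi_j(o_j)=t_j+O_M(R^{-2})$. Let $f=s_0+\sum_j\psi_j$ and $\eta=|f|^2-1$. We show that normalizing $f$ costs little.

Write $r=\min_j\jb{u-z_j}$. We have $\eta=2\sum_js_0\cdot\psi_j+|\sum_j\psi_j|^2$ and $s_0\cdot\psi_j=c_j-1-(t_j\cdot\sigma_j)h_j$. So (\ref{eqdecay}) gives
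\begin{equation}\label{eqeta}
\eta=O_M(r^{-2}+R^{-1}r^{-1}),\qquad\nabla\eta=O_M(r^{-3}+R^{-1}r^{-2}).
\end{equation}
We claim that $\eta=O_M(R^{-2})$ everywhere. By (\ref{eqeta}) it is enough to check this when $|u-z_j|\le R/2$ for some $j$. There we write $f=x+p$, where $x=c_j\alpha_j+h_j\beta_j$ and $p=\chi_j-t_j$. By (\ref{eqframe}), (\ref{eqdecay}), (\ref{eqchi1}) and the formula for $s_0\cdot\psi_l$,
$$|x|^2-1=O_M(R^{-2}),\quad x-s_0=O_M(r^{-1}),\quad p=O_M(rR^{-2}),\quad s_0\cdot p=O_M(R^{-2}).$$
The claim follows from $\eta=|x|^2-1+2s_0\cdot p+2(x-s_0)\cdot p+|p|^2$.

Now let $s=f/|f|$ and $q=s-f=((1+\eta)^{-1/2}-1)f$. Then $q=O_M(R^{-2})$ and, using (\ref{eqeta}),
$$\nabla q=O_M\big(\min\{R^{-2},\ r^{-3}+R^{-1}r^{-2}\}\big).$$
We use the first bound for $r\le R^{2/3}$ and the second for $r>R^{2/3}$, and obtain $\DD_B(q)=O_M(R^{-8/3})$.

In the notation of (\ref{eqsplit}) we have $g=s_0+q$ and
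$$y_j=q+\chi_j-t_j=\chi_j-\chi_j(o_j)+O_M(R^{-2}).$$
Hence $\DD_B(g)=O_M(R^{-8/3})$, and $V^j_B(y_j)=O_M(R^{-3})$ by (\ref{eqchi2}). Lemma \ref{lemsplit} and (\ref{eqframe}) now give the stated energy. On the boundary of $B$ we have $f-s_0=O_M(L^{-1})$, and so the same holds for $s-s_0$.
\end{proof}

Together with (\ref{eqQ}), the two lemmas determine the optimum.

\begin{theorem}\label{theoexp}
Assume (\ref{eqsep}). For every $k\ge2$, the grid $B=B_{R^3}$ with defects at $Z$ satisfies
$$\opt_k(B,J)=|E|-\frac{M\lambda}2+\frac\kappa2P_{k-1}(Z)+O_M(R^{-5/2}).$$
\end{theorem}

We have no closed form for $\lambda$ and $\kappa$, but the following is enough for a reduction.

\begin{corollary}\label{corconst}
The constants $\lambda$ and $\kappa$ can be computed with error at most $\varepsilon$ in time polynomial in $1/\varepsilon$.
\end{corollary}

\begin{proof}
Take $k=|B|$, so that $\opt_k(B,J)$ is the value of a semidefinite program. Theorem \ref{theoexp} with $Z=\{0\}$ gives $\lambda$ with error $O(R^{-5/2})$. For $Z=\{0,R\}$ we have $P_{k-1}(Z)=R^{-2}$, which then gives $\kappa$ with error $O(R^{-1/2})$.
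\end{proof}

\section{Optimizing over $\conv\EE_k(G)$}\label{sechard}

\subsection{Simulating an arbitrary graph}

It remains to place the defects. We first group them in tight pairs, which act as single vectors of adjustable strength. Then we arrange the pairs in long rows, one row for each node of the graph to be simulated.

For a finite set $Y\subseteq\oZ[\ii]$ with positive integer weights $(w_\zeta)_{\zeta\in Y}$, define
$$P'_d(Y,w)=\max\Big\{\sum_{\{\zeta,\zeta'\}}w_\zeta w_{\zeta'}\re(\zeta-\zeta')^{-4}\,\sigma_\zeta\cdot\sigma_{\zeta'}\ :\ \sigma_\zeta\in\oR^d,\ |\sigma_\zeta|=1\Big\},$$
where the sum runs over the unordered pairs of distinct points of $Y$.

\begin{lemma}\label{lempairs}
Let $W=\max w_\zeta$, let $S\ge CW|Y|$ be an integer, and let $Z$ consist of the points $S\zeta$ and $S\zeta+\ii w_\zeta$ for $\zeta\in Y$. Then, for every $d\ge1$,
$$P_d(Z)=\sum_\zeta w_\zeta^{-2}+6S^{-4}P'_d(Y,w)+O(|Y|^3W^4S^{-5}).$$
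\end{lemma}

\begin{proof}
Denote the unit vectors at $S\zeta$ and $S\zeta+\ii w_\zeta$ by $\sigma_\zeta$ and $x_\zeta-\sigma_\zeta$. The interaction within this pair equals $w_\zeta^{-2}(1-|x_\zeta|^2/2)$.

Now consider two pairs. Put $z=S(\zeta-\zeta')$ and $\varphi(z)=\re z^{-2}$, and expand the four terms between them. The coefficient of $\sigma_\zeta\cdot\sigma_{\zeta'}$ is
\begin{multline*}
\varphi(z)-\varphi(z+\ii w_\zeta)-\varphi(z-\ii w_{\zeta'})+\varphi(z+\ii w_\zeta-\ii w_{\zeta'})\\
=6w_\zeta w_{\zeta'}\re z^{-4}+O(W^3S^{-5}).
\end{multline*}
The coefficients of $x_\zeta\cdot\sigma_{\zeta'}$ and $\sigma_\zeta\cdot x_{\zeta'}$ are first differences of $\varphi$, so they are $O(WS^{-3})$. The coefficient of $x_\zeta\cdot x_{\zeta'}$ is $O(S^{-2})$. Hence the terms containing some $x_\zeta$ add up to at most
$$\sum_\zeta\Big(-\frac{|x_\zeta|^2}{2W^2}+O(|Y|S^{-2})\,|x_\zeta|^2+O(|Y|WS^{-3})\,|x_\zeta|\Big)\le O(|Y|^3W^4S^{-6}).$$
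These terms vanish when all $x_\zeta=0$, which is a feasible choice for any $\sigma$. This proves both inequalities.
\end{proof}

Let $A$ be a vector of integer weights on the edges of $K_n$, and let $\nu\ge 2$ be an upper bound for $n$ and for all $|A_{pq}|$. Take an integer $\tau\ge2\nu$. The set $Y$ consists of the $n$ rows
$$Y_p=\{x+\ii p\tau^4\ :\ x=0,1,\dots,n^2\tau^5\}\qquad(p\in[n]).$$
Number the pairs $p<q$ with $A_{pq}\ne0$ by $m=1,2,\dots$. The $m$-th pair receives two {\em heavy} points. The first is $\zeta_m=m\tau^5+\ii p\tau^4\in Y_p$, with weight $\tau^5$. The second lies in $Y_q$ and is
$$\begin{array}{lll}
\zeta'_m=\zeta_m+\ii(q-p)\tau^4,&\text{with weight }A_{pq}(q-p)^4\tau^5,&\text{if }A_{pq}>0,\\[2pt]
\zeta'_m=\zeta_m+(1+\ii)(q-p)\tau^4,&\text{with weight }4|A_{pq}|(q-p)^4\tau^5,&\text{if }A_{pq}<0.
\end{array}$$
All other points of $Y$ have weight $1$.

\begin{lemma}\label{lemrows}
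Let $a_0$ be the sum of the coefficients in $P'_d(Y,w)$ over all pairs of points in a common row. Then, for every $d\ge1$,
$$P'_d(Y,w)=a_0+\tau^{-6}\opt_d(K_n,A)+O(\nu^C\tau^{-7}).$$
\end{lemma}

\begin{proof}
Since $\ii^{-4}=1$ and $(1+\ii)^{-4}=-1/4$, the pair $\{\zeta_m,\zeta'_m\}$ has coefficient exactly $\tau^{-6}A_{pq}$.

The other coefficients between different rows have total absolute value $O(\nu^C\tau^{-7})$. Indeed, heavy points with different indices $m$ are at distance at least $\tau^5/2$, so these pairs contribute $O(\nu^C\tau^{-10})$. For a point $\zeta$ and a row not containing it, the sum of $|\zeta-\zeta'|^{-4}$ over that row is $O(\tau^{-12})$. The total weight of $Y$ is $O(\nu^C\tau^5)$, so the pairs containing a point of weight $1$ contribute $O(\nu^C\tau^{-7})$.

Assigning one vector to each row now proves the inequality $\ge$.

Conversely, take any unit vectors $(\sigma_\zeta)$. Let $\Delta$ be the largest distance between two of them in a common row. All coefficients within a row are positive, and those between consecutive points are at least $1$. So by Cauchy--Schwarz the pairs within rows contribute at most $a_0-\Delta^2/(2n^2\tau^5)$. Comparing each vector with the first vector of its row, we see that the pairs $\{\zeta_m,\zeta'_m\}$ contribute at most $\tau^{-6}(\opt_d(K_n,A)+\nu^3\Delta)$. It remains to note that
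$$\nu^3\tau^{-6}\Delta-\frac{\Delta^2}{2n^2\tau^5}\le\nu^8\tau^{-7}.\qedhere$$
\end{proof}

We can now prove the simulation theorem.

\begin{theorem}\label{theosim}
Let $A$ be integer weights on $K_n$, let $\nu\ge 2$ bound $n$ and all $|A_{pq}|$, and let $\varepsilon$ be the reciprocal of a positive integer. In time polynomial in $\nu$ and $1/\varepsilon$ one can construct a square grid $B$, weights $J\in\{\pm1\}^{E}$ on it, and rational numbers $a$ and $b>0$, with $1/b$ polynomially bounded, such that
$$\big|\opt_k(B,J)-a-b\,\opt_{k-1}(K_n,A)\big|\le\varepsilon b\qquad\text{for every }k\ge2.$$
Moreover, for each $k\ge2$ some configuration $s$ of value at least $a+b\,\opt_{k-1}(K_n,A)-\varepsilon b$ satisfies $\sum|s_u-s_0|^2\le\varepsilon b$, where $s_0$ is a unit vector and the sum runs over the boundary nodes of $B$.
\end{theorem}

\begin{proof}
Construct $(Y,w)$ as above and $Z$ as in Lemma \ref{lempairs}, and place $M=2|Y|$ defects at the points of $RZ$. Condition (\ref{eqsep}) holds for this set once $R\ge C_0M^{C_0}$ and $R\ge\max_{z\in Z}|z|^2$. Also $P_{k-1}(RZ)=R^{-2}P_{k-1}(Z)$. Theorem \ref{theoexp} and Lemmas \ref{lempairs} and \ref{lemrows} give
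$$\opt_k(B,J)=a^*+b^*\Big(\opt_{k-1}(K_n,A)+O\Big(\frac{\nu^C}\tau\Big)+O\Big(\frac{|Y|^3W^4\tau^6}S\Big)+O_M\Big(\frac{S^4\tau^6}{\sqrt R}\Big)\Big),$$
where
$$a^*=|E|-\frac{M\lambda}2+\frac\kappa{2R^2}\Big(\sum_\zeta w_\zeta^{-2}+6S^{-4}a_0\Big),\qquad b^*=\frac{3\kappa}{R^2S^4\tau^6}.$$
Choose first $\tau$, then $S$, then $R$, so that each of the three errors is at most $\varepsilon/10$. All three can be taken polynomial in $\nu$ and $1/\varepsilon$, and independent of $k$.

The value of the configuration from Lemma \ref{lemupper} satisfies the same estimate. Its boundary sum is $O_M(R^{-3})$, which is at most $\varepsilon b^*/2$ for such a choice of $R$.

Finally, Corollary \ref{corconst} gives, in polynomial time, rational numbers $a$ and $b$ within $\varepsilon b^*/(10\nu^3)$ of $a^*$ and $b^*$. Since $|\opt_{k-1}(K_n,A)|\le\nu^3$, they have the required properties.
\end{proof}

\subsection{Hardness on the grid}

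\begin{theorem}\label{theomain}
Fix $k\ge2$ and $0<\delta<1$. Given a square grid $G$ with $N$ nodes, $J\in\{\pm1\}^E$ and $t\in\oQ$, it is $\NP$-hard to distinguish between
$$\opt_k(G,J)\ge t+N^{1-\delta}\qquad\text{and}\qquad\opt_k(G,J)\le t-N^{1-\delta}.$$
The same holds with periodic boundary conditions, and for cubical grids of any fixed dimension at least $3$.
\end{theorem}

\begin{proof}
Let $\Pi_k$ be the following problem. Given integer weights $A$ on $K_n$, written in unary, and $t\in\oQ$, distinguish $\opt_k(K_n,A)\ge t+1$ from $\opt_k(K_n,A)\le t-1$. The problem $\Pi_1$ is $\NP$-hard. Indeed, if $A$ is minus the incidence vector of the edge set of a graph, then $\opt_1(K_n,A)$ is twice the size of a maximum cut minus the number of edges, and unweighted Max-Cut is $\NP$-hard \cite{GJS}.

Apply Theorem \ref{theosim} with $\varepsilon=1/6$ to an instance $(A,t)$ of $\Pi_{k-1}$. Then $\opt_k(B,J)-(a+bt)$ is at least $5b/6$ in the first case and at most $-5b/6$ in the second. Multiplying $J$ and the threshold by $\lceil2/b\rceil$ gives an instance of $\Pi_k$. By induction, $\Pi_k$ is $\NP$-hard for every fixed $k$.

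To widen the gap, start again from an instance of $\Pi_{k-1}$ and its grid $B=B_L$. Let $G$ consist of $m\times m$ copies of $(B,J)$, and give weight $+1$ to the $X$ edges that join the copies. Put $t'=X+m^2(a+bt)$. In the second case,
$$\opt_k(G,J)\le X+m^2\opt_k(B,J)\le t'-m^2b/2.$$
In the first case, use the configuration $s$ of Theorem \ref{theosim} in every copy. A joining edge $uv$ satisfies $1-s_u\cdot s_v\le|s_u-s_0|^2+|s_v-s_0|^2$, and each boundary node lies on at most two such edges. So the joining edges lose at most $2\varepsilon b$ per copy, and
$$\opt_k(G,J)\ge t'+m^2(b-3\varepsilon b)=t'+m^2b/2.$$
Here $N=4L^2m^2$. We have $m^2b/2\ge N^{1-\delta}$ as soon as $m^{2\delta}\ge8L^2/b$, and this allows a polynomial choice of $m$.

For periodic boundary conditions, count the edges that wrap around among the joining edges. In higher dimension, take parallel copies of $(G,J)$ and give weight $+1$ to all edges between them. It is optimal to use the same optimal configuration in every copy, so the gap is multiplied by the number of copies.
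\end{proof}

For fixed $k$ and $\varepsilon>0$, additive error $\varepsilon N$ can be achieved in polynomial time. One cuts the grid into blocks of side $O(1/\varepsilon)$ and searches a finite net of the sphere in each block. So Theorem \ref{theomain} does not extend to a gap linear in $N$, unless $\mathcal P=\NP$.

\subsection{Consequences}

The first consequence answers the question of \cite{ELV} for grids.

\begin{corollary}\label{corweak}
For fixed $k\ge2$, weak optimization over $\conv\EE_k(G)$ and weak membership in $\conv\EE_k(G)$ are $\NP$-hard under Turing reductions, already when $G$ is a square grid.
\end{corollary}

\begin{proof}
Weak optimization gives $\opt_k(G,J)$ with error less than $1$, so it is hard by Theorem \ref{theomain}. It reduces to weak membership by Section \ref{secweak}.
\end{proof}

The {\em rank $k$ Max-Cut} value of an unweighted graph $H$ is the maximum of $\sum_{uv\in E(H)}(1-s_u\cdot s_v)/2$ over configurations in $\oR^k$. For $k=1$ and planar $H$ it is computable in polynomial time \cite{Ha}.

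\begin{corollary}\label{corcut}
For fixed $k\ge2$, it is $\NP$-hard to approximate the rank $k$ Max-Cut value of a simple planar graph with additive error $1$.
\end{corollary}

\begin{proof}
This value is $(|E(H)|+\opt_k(H,-\mathbf 1))/2$, so we have to remove the positive edges from the grids of Theorem \ref{theomain}. Let $m=3|E|$. Replace each positive edge $uv$ by a new node $u'$, an edge $u'v$, and $m$ internally disjoint paths of length three from $u$ to $u'$, all with weight $-1$. The new graph is simple and planar.

Put $x=|s_u+s_{u'}|$. Each path contributes at most $3-x^2/6$, and the edge $u'v$ contributes at most $s_u\cdot s_v+x$. Both bounds can be attained with $x=0$. So, for given $s_u$ and $s_v$, the best value of the gadget exceeds $3m+s_u\cdot s_v$ by an amount between $0$ and $3/(2m)$. The total error is at most $1/2$, and the gap of Theorem \ref{theomain} survives.
\end{proof}

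\begin{corollary}\label{cordich}
Assume $\mathcal P\ne\NP$. Fix $k\ge2$ and a minor-closed class $\mathcal G$ of graphs. The following are equivalent.
\begin{description}
\item[(i)] For $G\in\mathcal G$, $w\in\oQ^E$ and $\varepsilon>0$, one can compute $\opt_k(G,w)$ with error at most $\varepsilon\|w\|_1$ in time polynomial in the input size and $1/\varepsilon$.
\item[(ii)] Some planar graph does not belong to $\mathcal G$.
\end{description}
\end{corollary}

\begin{proof}
If (ii) fails then $\mathcal G$ contains all grids, and (i) with $\varepsilon=1/(2|E|)$ contradicts Theorem \ref{theomain}. If (ii) holds then $\mathcal G$ has bounded treewidth \cite{RS}, and a tree decomposition of bounded width can be found in linear time \cite{Bo}. Restrict all vectors to a rational $(\varepsilon/2)$-net of the sphere, of size polynomial in $1/\varepsilon$. This changes the optimum by at most $\varepsilon\|w\|_1$, and the restricted problem is solved by dynamic programming.
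\end{proof}

\section{Concluding remarks}\label{secfinal}

We have shown that, unless $\mathcal P=\NP$, rank one is the only fixed rank for which the Grothendieck problem is tractable on planar graphs. Hardness already appears for the $\pm J$ model on the full square grid.

Our results concern the worst case. The hard instances have very few negative edges, and the polynomial in the reduction has large degree. They say nothing about independent random couplings, which are the usual choice in numerical work. It would be interesting to know whether random instances are hard, and whether the optimum can be approximated with error $N^{1-\delta}$ when the signs are random.

We also do not determine the complexity of the exact problem. Deciding whether $\opt_k(G,J)\ge t$ is an instance of the existential theory of the reals. We do not know whether, for $\pm1$ grids, it belongs to $\NP$ or is complete for that theory.

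\end{document}
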